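# Simultaneous marginal expected shortfall inference for a growing number of institutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Padoan, Rizzelli and Schiavone proved that their estimator of the extreme marginal expected shortfall is asymptotically normal for one institution at a time, in fixed dimension, under second-order conditions on the joint density. We prove a Gaussian approximation for all institutions jointly, whose number may be exponential in a power of the sample size. It requires no joint density and no second-order expansion, it allows returns of either sign, and it yields asymptotically exact simultaneous confidence intervals. In fixed dimension we replace their angular assumptions by a necessary and sufficient condition. We then determine the minimax rate for the whole vector, with the exact constant when the dimension drives the error. The Gaussian approximation and the intervals extend to β-mixing time series.

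## 1 Introduction

A regulator who monitors systemic risk needs to know how the loss of the market in a crisis is shared among institutions. Let $X_j$ be the negative return of the $j$th of $d$ institutions, let $R=X_1+\dots+X_d$, and let $Q_R(\tau)$ be the $\tau$-quantile of $R$. The expected shortfall of the system and the Marginal Expected Shortfall (MES) of institution $j$ (Acharya et al., 2017) are
$$\Theta=\mathbb E(R\mid R>Q_R(\tau)),\qquad \theta_j=\mathbb E(X_j\mid R>Q_R(\tau)).$$

Padoan, Rizzelli and Schiavone (2023), henceforth PRS, estimate $\theta_j$ from the $k$ largest of $n$ market losses. Their Theorem 3.1 states that, when $n(1-\tau)$ has a positive finite limit,
$$\frac{\sqrt k}{L}\log\frac{\widehat\theta_j}{\theta_j}\ \xrightarrow{d}\ \mathcal N\Big(\frac{\lambda_R}{1-\rho_R},\gamma^2\Big),\qquad L=\log\frac{k}{n(1-\tau)}. \tag{1.1}$$
Here $\gamma$ and $\rho_R$ are the tail index and second-order parameter of $R$, and $\lambda_R$ measures the bias. The dimension is fixed and the returns are nonnegative. The joint density must have a uniform second-order expansion around a positive, bounded angular density. PRS also treat β-mixing data.

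Other limit theorems for the extreme MES concern one institution (Cai et al., 2015; Davison et al., 2023) or a fixed number of them (Hoga, 2023). In growing dimension and for independent data, Chen and Zhou (2026) treat tail indices and Bücher et al. (2026) treat tail dependence functions. We borrow their strategy of combining a uniform linearisation with the central limit theorem of Chernozhukov et al. (2022). We know of no such result for the MES.

Our first contribution is a joint Gaussian approximation in growing dimension, with simultaneous confidence intervals (Theorem 3.1). It includes the angular variability, which is absent from (1.1) and can dominate in a large system. Our second contribution is to find the exact scope of (1.1): we give a necessary and sufficient angular condition (Theorem 3.2) and the dimension at which the resulting intervals stop covering jointly (Corollary 3.3). Our third contribution is a minimax estimator of the MES vector (Theorem 4.1), which can improve on the rate of the PRS procedure by a power of $n$. Finally, we allow serial dependence (Theorem 5.2).

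Section 2 sets out the model, Section 3 the inference and Section 4 the optimality results. Section 5 deals with time series. All proofs are in the appendix.

## 2 Statistical model

Let $\mathbf X$ be an integrable random vector in $\mathbb R^d$, $d\ge2$, whose sum $R$ has a continuous distribution function $F_R$. Unless stated otherwise, $d$, the law of $\mathbf X$ and $p=1-\tau$ may depend on $n$. Put $V=1-F_R(R)$ and $Q(s)=Q_R(1-s)$, so that $V$ is uniform and $R=Q(V)$ almost surely. On $\{R>0\}$ the angular component is $\mathbf W=\mathbf X/R$, and we write
$$w_j(s)=\mathbb E(W_j\mid V\le s).$$
For a fixed, nonnegative, multivariate regularly varying law, $w_j(s)$ tends as $s\to0$ to the $j$th mean $\overline w_j$ of the angular measure.

**Proposition 2.1.** *If $Q(p)>0$, then $\inf_{s\le p}w_j(s)\le\theta_j/\Theta\le\sup_{s\le p}w_j(s)$.*

Thus only angular means affect the approximation $\theta_j\approx Q(p)\overline w_j/(1-\gamma)$ used by PRS. See Joe and Li (2011) for this approximation, and Mohammed and Furman (2026) for a comparison of $\theta_j/\Theta$ with $w_j(p)$.

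We use two intermediate sequences, $k$ for the radius and $m$ for the angle. Thus $k,m\to\infty$, while $u=k/n$ and $u'=m/n$ tend to zero. We assume that $p\le u$ and that $Q(2u)$, $Q(2u')$, $w_j(u')$ and $\theta_j$ are positive. For a fixed $\gamma\in(0,1)$ define
$$L=\log\frac up,\qquad \Lambda=L+\frac1{1-\gamma},\qquad \zeta_j=\frac{W_j}{w_j(u')}-1,\qquad \Gamma_{jj'}=\mathbb E(\zeta_j\zeta_{j'}\mid V\le u'),$$
$$\varsigma_j^2=\frac{\Lambda^2}{k}+\frac{\Gamma_{jj}}m,\qquad \phi_j=\frac{\zeta_j}{\sqrt m\,\varsigma_j},\qquad \phi_*=\max_j|\phi_j|.$$
The number $\varsigma_j$ will be the order of the $j$th standard error.

**Condition 2.2.** There are a constant $K\ge1$ and sequences $\epsilon>0$ and $B\ge1$ such that:

(a) for $0<s\le t\le2u$,
$$\Big|\log\frac{Q(s)}{Q(t)}-\gamma\log\frac ts\Big|\le\epsilon\Big(\log\frac ts+\frac1{\sqrt k}\Big);$$

(b) $|\mathbb E(\phi_j\mid V=s)|\le\epsilon$ and $\mathbb E(\phi_j^2\mid V=s)\le K$ for all $j$ and almost all $s\le2u'$, and
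$$\mathbb E\big(\phi_*^2\,\mathbb 1(\phi_*>B)\mid V\le2u'\big)=o(B^2/m);$$

(c) $\epsilon\log d\to0$ and $\max_j\varsigma_j\log^{3/2}d\to0$. Moreover, with $M=B/\sqrt m+(\log k)/\sqrt k$, either $M^2\log^5(dn)\to0$, or $d$ is bounded and $M\to0$.

For a fixed law, (a) holds with $\epsilon\to0$ for every intermediate $k$ under the first-order von Mises condition $-sQ'(s)/Q(s)\to\gamma$. Suppose also that the law is nonnegative, all $\overline w_j>0$, $m=k$, $L\to\infty$ and $L=o(\sqrt k)$. Then $\phi_*=O(1/L)$, so (b) and (c) hold automatically with $B=1$.

## 3 Inference

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of $\mathbf X$. Let $\mathcal T_h$ index the $h$ largest radii, with any ties broken arbitrarily, and let $R_{(n-k,n)}$ be the $(k+1)$th largest radius. Define
$$\widehat\gamma=\frac1k\sum_{i\in\mathcal T_k}\log\frac{R_i}{R_{(n-k,n)}},\qquad \widehat\Theta=\frac{R_{(n-k,n)}e^{\widehat\gamma L}}{1-\widehat\gamma},\qquad \widehat w_j=\frac1m\sum_{i\in\mathcal T_m}W_{i,j},\qquad \widehat\theta_j=\widehat\Theta\,\widehat w_j.$$
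For $m=k$ this is the PRS estimator.

As is classical for the Hill estimator (Davis and Resnick, 1984), we centre at the population counterpart. With $\gamma_u=\mathbb E(\log(R/Q(u))\mid V\le u)$ and $\Theta^\circ=Q(u)e^{\gamma_uL}/(1-\gamma_u)$, the bias is
$$\Delta_j=\log\frac{\Theta^\circ}{\Theta}+\log\frac{w_j(u')}{\theta_j/\Theta}. \tag{3.1}$$
The first term is $O(\epsilon\Lambda)$ (Section A.1), and Proposition 2.1 controls the second.

Put $I_i=\mathbb 1(V_i\le u)$, $I_i'=\mathbb 1(V_i\le u')$ and $E_i=I_i\log(R_i/Q(u))$. The influence terms are
$$\xi_i^R=\frac{\Lambda(E_i-\gamma I_i)+\gamma I_i}{k},\qquad \xi_{i,j}=\xi^R_i+\frac{\zeta_{i,j}I_i'}{m},\qquad \Sigma=n\operatorname{Cov}(\boldsymbol\xi_1).$$
Define $\widehat\xi_{i,j}$ by replacing $\gamma$, $Q(u)$, $w_j(u')$, $I_i$, $I'_i$ throughout with $\widehat\gamma$, $R_{(n-k,n)}$, $\widehat w_j$, $\mathbb 1(i\in\mathcal T_k)$, $\mathbb 1(i\in\mathcal T_m)$.

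Take independent standard normal multipliers $e_i$, independent of the data, and set
$$Z_j^*=\sum_{i=1}^ne_i\Big(\widehat\xi_{i,j}-\frac1n\sum_{t=1}^n\widehat\xi_{t,j}\Big). \tag{3.2}$$
Given the data, let $\widehat\sigma_j^2$ be the variance of $Z_j^*$ and let $\widehat c$ be the $(1-\alpha)$-quantile of $\max_j|Z_j^*|/\widehat\sigma_j$. For two random vectors, $\varrho$ denotes the supremum over all rectangles of the absolute difference of their probabilities.

**Theorem 3.1.** *Under Condition 2.2, let $T_j=\log(\widehat\theta_j/\theta_j)-\Delta_j$ and $\mathbf Z\sim\mathcal N(\mathbf 0,\Sigma)$. Then*
$$\varrho(\mathbf T,\mathbf Z)\to0, \tag{3.3}$$
*and, uniformly in $j$ and $j'$,*
$$\Sigma_{jj'}=\frac{\gamma^2(\Lambda^2+1)}k+\frac{\Gamma_{jj'}}m+o(\varsigma_j\varsigma_{j'}). \tag{3.4}$$
*If in addition $\sqrt{\log d}\,\max_j|\Delta_j|/\varsigma_j\to0$, then*
$$\mathbb P\big(\widehat\theta_je^{-\widehat c\,\widehat\sigma_j}\le\theta_j\le\widehat\theta_je^{\widehat c\,\widehat\sigma_j}\ \text{ for all }j\le d\big)\to1-\alpha. \tag{3.5}$$

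Statement (3.3) does not require the bias to be of the order of the standard error. Since $L$ may be bounded or divergent, intermediate and extreme levels are both covered. The following two models lie outside the framework of PRS.

**(i) Student-$t$ model.** Let $\mathbf X$ be a centred Student vector with $\nu>1$ degrees of freedom. Suppose that its dispersion matrix has positive row sums and that $\max_j\Gamma_{jj}=O(1)$. As $R$ is a scaled Student variable, (a) holds with $\gamma=1/\nu$ and $\epsilon=O(u^{2/\nu})$.

The formula for conditional Student laws gives $\mathbf W=\overline{\mathbf w}+c_\nu(V)\mathbf Y$. Here $c_\nu(0+)=1$, and $\mathbf Y$ is a centred Student vector with $\nu+1$ degrees of freedom, independent of $V$. Hence $\mathbb E(\phi_j\mid V)=0$, and for $2<q<\nu+1$ the conditional $L^q$-norm of $\phi_*$ is $O(\sqrt{\log d})$. So (b) holds with $B=m^{1/q}\log(dn)$.

Take $p=1/n$ and $k=m=\lfloor n^c\rfloor$ with $0<c<4/(4+\nu)$. Then (3.3)–(3.5) hold up to $d=\exp(n^{c'})$ for some $c'>0$, even when the returns have infinite variance.

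**(ii) Single-shock model.** Let $\mathbf W$ be uniform on the $d$ coordinate vectors and independent of $R>0$. Then $\Gamma=d\,\mathrm{Id}-\mathbf 1\mathbf 1^\top$, and (b) holds with $B=\sqrt d$.

We now return to fixed dimension. The assumptions of PRS place the radius in the Hall–Welsh class,
$$Q(1/t)=C_Rt^\gamma\big(1+A_R(t)/\rho_R+o(t^{\rho_R})\big),\qquad A_R(t)=\beta_Rt^{\rho_R},\quad\beta_R\ne0,\quad\rho_R<0. \tag{3.6}$$
Call an intermediate sequence $k$ *admissible* if $\sqrt kA_R(n/k)$ has a finite limit $\lambda_R$.

**Theorem 3.2.** *Let $\mathbf X$ have a fixed nonnegative law satisfying (3.6), with $w_j(s)\to\overline w_j>0$ for all $j$. Let $m=k$ and let $np$ have a positive finite limit. For each $j$, (1.1) holds for every admissible $k$ if and only if*
$$w_j(s)-\overline w_j=o\big(s^{-\rho_R}\log(1/s)\big),\qquad s\to0. \tag{3.7}$$

Under the density condition of PRS, the density of $\mathbf W$ given $V=s$ is uniformly within $O(s^{-\rho_R})$ of its limit, which implies (3.7). So Theorem 3.2 contains (1.1).

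The proof also shows that (3.7) makes the angular error $o_{\mathbb P}(L/\sqrt k)$. Any limit law at that rate for a bias-corrected estimator of $\Theta$ therefore passes to the corresponding MES estimator. We do not study bias correction further.

**Corollary 3.3.** *Assume Condition 2.2 with $m=k$, $L\to\infty$, $\max_j\Gamma_{jj}=o(L^2)$ and $\max_j|\Delta_j|=o(L/\sqrt k)$. Let $\mu=\mathbb E\max_jY_j$ for $\mathbf Y\sim\mathcal N(\mathbf 0,\Gamma)$, and suppose that $\mu/(\gamma L)\to c\in[0,\infty]$. For $z>0$, the probability that all $d$ intervals $\widehat\theta_j\exp(\pm z\widehat\gamma L/\sqrt k)$ cover their targets tends to*
$$\max\{2\Phi(z-c)-1,\,0\},$$
*where $\Phi$ is the standard normal distribution function.*

These are the intervals suggested by (1.1). If the $\Gamma_{jj}$ are bounded, then $\mu=O(\sqrt{\log d})$, so no multiplicity correction is needed while $\log d=o(L^2)$. In model (ii), however, $\mu\sim\sqrt{2d\log d}$. There the joint coverage already tends to zero when $2d\log d\sim z^2\gamma^2L^2$.

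## 4 Optimality study

Fix $a,b,D>0$ and $0<\gamma_1<\gamma_2<1$. Let $np=O(1)$, and let $v=v_n\ge1$ satisfy $v\log d=o(n)$. The class $\mathcal P_n$ consists of the nonnegative laws for which there are $\gamma\in[\gamma_1,\gamma_2]$, $C_R>0$ and $\overline w_j>0$ such that, for all $j$ and almost all $s\le1/2$,
$$\Big|\log\frac{s^\gamma Q(s)}{C_R}\Big|\le Ds^a,\qquad \Big|\mathbb E\Big(\frac{W_j}{\overline w_j}\,\Big|\,V=s\Big)-1\Big|\le Ds^b,\qquad \operatorname{Var}\Big(\frac{W_j}{\overline w_j}\,\Big|\,V=s\Big)\le v,$$
and $W_j\le3v\overline w_j$ on $\{V\le1/2\}$. The data are independent, and the loss is $\mathcal L(\widetilde{\boldsymbol\theta})=\max_j|\log(\widetilde\theta_j/\theta_j)|$. Define
$$\psi_R=\frac{\log(1/p)}{n^{a/(2a+1)}},\qquad u_*=\Big(\frac{(b+1)(2b+1)\,v\log d}{b^2D^2n}\Big)^{1/(2b+1)},\qquad \psi_W=Du_*^b.$$

Let $\mathbf W_{[i]}$ be the angle attached to the $i$th largest radius, and let $G(x)=(1-x^b)_+$. With $k=\lceil n^{2a/(2a+1)}\rceil$, the weighted estimator is
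$$\widehat\theta_j^{\,\mathrm{(W)}}=\widehat\Theta\sum_ic_iW_{[i],j},\qquad c_i=\frac{G(i/(nu_*))}{\sum_{t\ge1}G(t/(nu_*))}.$$

**Theorem 4.1.** *Infima below are over all estimators.*

*(a) Uniformly over $\mathcal P_n$, $\mathcal L(\widehat{\boldsymbol\theta}^{\mathrm{(W)}})=O_{\mathbb P}(\psi_R+\psi_W)$. Conversely, for some $c>0$,*
$$\liminf_n\ \inf_{\widetilde{\boldsymbol\theta}}\ \sup_{\mathcal P_n}\mathbb P\big(\mathcal L(\widetilde{\boldsymbol\theta})\ge c(\psi_R+\psi_W)\big)>0.$$

*(b) If $d\to\infty$ and $\psi_R=o(\psi_W)$, then for every $\eta>0$,*
$$\sup_{\mathcal P_n}\mathbb P\big(\mathcal L(\widehat{\boldsymbol\theta}^{\mathrm{(W)}})>(1+\eta)\psi_W\big)\to0,\qquad \inf_{\widetilde{\boldsymbol\theta}}\sup_{\mathcal P_n}\mathbb P\big(\mathcal L(\widetilde{\boldsymbol\theta})\ge(1-\eta)\psi_W\big)\to1.$$

Take $a=b=-\rho_R$. For fixed $d$ and $v$, the best rate allowed by (1.1) is $\psi_R$, which is therefore optimal.

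In a large system this changes. Consider model (ii), where one can take $v=d$. Since $k\widehat w_j$ is binomial with parameters $k$ and $1/d$, the PRS estimator has loss of order at least $\min(1,\sqrt{d/k})$. For admissible $k$ this is at least of order $\min(1,\sqrt d\,n^{-a/(2a+1)})$. In contrast, $\psi_W\asymp(d\log d/n)^{a/(2a+1)}$. The gain is a power of $n$ whenever $d\asymp n^c$ with $0<c<1$.

The weights are of the type used by Sacks and Ylvisaker (1978). The route to the exact constant follows the sup-norm theory of Korostelev (1993) and Donoho (1994). The radial lower bound is a two-point argument in the manner of Hall and Welsh (1984) and Novak (2014). Our tuning uses $a$, $b$, $D$ and $v$, and we do not address adaptation to them.

## 5 Extension to serially dependent data

For each $n$, let $(\mathbf X_i)$ now be strictly stationary with β-mixing coefficients $\beta(\cdot)$. Split the sample into $N=\lfloor n/(r+l)\rfloor$ big blocks $\mathcal B_1,\dots,\mathcal B_N$ of length $r$, each followed by a small block of length $l$, where $0\le l\le r$.

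Redefine $\Sigma=N\operatorname{Cov}(\sum_{i\le r}\boldsymbol\xi_i)$. In (3.2), replace the $n$ terms $\widehat\xi_{i,j}$ by their $N$ big-block sums, centred at their average. This is the block multiplier scheme of Chernozhukov et al. (2019).

**Condition 5.1.**

(i) $(n/r)\beta(l+1)\to0$ and $(l/r)\log^2d\to0$.

(ii) Condition 2.2 holds with $M=r\{B/\sqrt m+(\log k)/\sqrt k\}$.

(iii) For all $t\le r$, all $j$, and all intervals $J\subset(0,2\max(u,u')]$ and $J'\subset(0,2u']$,
$$\mathbb E\Big(\sum_{i\le t}\mathbb 1(V_i\in J)\Big)^2\le Kt|J|,\qquad \mathbb E\Big(\sum_{i\le t}|\phi_{i,j}|\mathbb 1(V_i\in J')\Big)^2\le Kt|J'|.$$

(iv) $\Sigma_{jj}\ge\varsigma_j^2/K$ for all $j$.

**Theorem 5.2.** *(a) Under Condition 5.1, (3.3) holds. So does (3.5), under the same bias condition as in Theorem 3.1.*

*(b) Let the law of the series be fixed. Assume the setting of Theorem 3.2 apart from independence, with (3.7) and an admissible $k$. Assume Condition 5.1(i), $r\to\infty$, $r\log k=o(\sqrt k)$ and $rk=o(n)$. Suppose that $s^{-1}\mathbb P(V_1\le sx,V_{1+t}\le sy)\to\chi_t(x,y)$ as $s\to0$, for all $t\ge1$ and $x,y>0$. Suppose also that, for intervals $J,J'$ in a fixed neighbourhood of zero,*
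$$\mathbb P(V_1\in J,V_{1+t}\in J')\le\eta_t\sqrt{|J||J'|}+K|J||J'|,\qquad\sum_t\eta_t<\infty. \tag{5.1}$$
*Then (1.1) holds with variance $\gamma^2(1+2\sum_{t\ge1}\chi_t(1,1))$.*

Part (b) recovers the time series limit of PRS without their density assumptions. The serial conditions go back to Drees (2003). Compared with PRS, we weaken $r\log^2k=o(\sqrt k)$ and add the usual requirement $rk=o(n)$.

## Appendix: proofs

The letter $C$ denotes constants independent of $n$, and "whp" means with probability tending to one. All remainders are uniform in $j$.

### A.1 Proposition 2.1, the radial bias and formula (3.4)

Put $s(x)=\mathbb P(R>\max(x,Q(p)))\le p$. By Fubini's theorem,
$$p\theta_j=\int_0^\infty s(x)w_j(s(x))\,\mathrm dx,\qquad p\Theta=\int_0^\infty s(x)\,\mathrm dx.$$
This proves Proposition 2.1.

Condition 2.2(a) gives $\gamma_u=\gamma+O(\epsilon)$ and $\log(Q(p)/Q(u))=\gamma L+O(\epsilon\Lambda)$. It also gives $\Theta/Q(p)=\int_0^1Q(ps)/Q(p)\,\mathrm ds=(1+O(\epsilon))/(1-\gamma)$. Hence $\log(\Theta^\circ/\Theta)=O(\epsilon\Lambda)$.

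Given $V_1\le u$, the variable $\mathcal E=\log(u/V_1)$ is standard exponential and $|E_1-\gamma\mathcal E|\le\epsilon(1+\mathcal E)$. Therefore
$$n\mathbb E(\xi_1^R)^2=\gamma^2(\Lambda^2+1)/k+O(\epsilon\Lambda^2/k),\qquad(\mathbb E\xi_1^R)^2\le u\,\mathbb E(\xi^R_1)^2.$$
The angular terms are centred and contribute exactly $\Gamma/m$ to $\Sigma$. For the cross terms, conditioning on $V_1$ and the Cauchy–Schwarz inequality give
$$(n/m)\,|\mathbb E(\xi_1^R\zeta_{1,j}I_1')|\le\epsilon\varsigma_j\{n\mathbb E(\xi_1^R)^2\}^{1/2}.$$
This proves (3.4). ∎

Consequently, independent data satisfying Condition 2.2 satisfy Condition 5.1 with $r=1$, $l=0$ and a possibly larger $K$. The rest of Theorem 3.1 thus follows from Theorem 5.2(a).

### A.2 Auxiliary results

We use three known facts (Chernozhukov et al., 2022; see Theorem 3.1 and Propositions 3.1 and 3.2 in the arXiv version of Chernozhukov et al., 2023). Let $\mathbf Y$ be a centred Gaussian vector in $\mathbb R^d$ whose variances lie between two positive constants.

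- **(G1)** Let $\mathbf S$ be a sum of $N$ independent centred vectors with entries bounded by $M'$, having the same covariance as $\mathbf Y$. Then $\varrho(\mathbf S,\mathbf Y)\le C\{M'^2\log^5(dN)\}^{1/4}$.
- **(G2)** Moving every face of a rectangle by at most $\delta$ changes its probability under $\mathbf Y$ by at most $C\delta\sqrt{\log d}$ (Nazarov's inequality).
- **(G3)** If $\mathbf Y'$ is centred Gaussian with covariances within $\delta$ of those of $\mathbf Y$, then $\varrho(\mathbf Y,\mathbf Y')\le C\sqrt\delta\log d$.

Assume Condition 5.1. Multiplying $\log d$ by a sufficiently slowly diverging factor, choose $\lambda\ge\log d$ with $\lambda\to\infty$ and
$$\epsilon\lambda+\max_j\varsigma_j\lambda^{3/2}+M^2\lambda^5+\lambda^2l/r\to0. \tag{A.1}$$
In particular $\lambda^5=o(\min(k,m))$. Define
$$H_j=k^{-1/2}\{1+\log^+(u/V)\}\mathbb 1(V\le2u)+m^{-1/2}(1+|\phi_j|)\mathbb 1(V\le2u'),\qquad H=\max_jH_j.$$
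Since $\log^+(u/V)=\int_0^u\mathbb 1(V\le s)\,\mathrm ds/s$, Minkowski's inequality and Condition 5.1(iii) give
$$\mathbb E\Big(\sum_{i\le t}H_j(\mathbf X_i)\Big)^2\le Ct/n,\qquad t\le r. \tag{A.2}$$

*Truncation.* Let $\kappa=M/r$. If $H>6\kappa$, the larger of its two summands exceeds $3\kappa$. For the first summand this forces $V<eu/k^3$, and for the second it forces $\phi_*>B$. Direct integration and Condition 2.2(b) then yield
$$n\mathbb E\{H^2\mathbb 1(H>6\kappa)\}=o(\kappa^2).$$
For $|f|\le CH$ write $f^\flat=f\,\mathbb 1(H\le6\kappa)$. It follows that whp $f=f^\flat$ at all sample points, for all such $f$. Moreover,
$$n\mathbb E|f-f^\flat|=o(M),\qquad N\,\mathbb E\Big(\sum_{i\le r}|f-f^\flat|(\mathbf X_i)\Big)^2=o(M^2). \tag{A.3}$$

**Lemma A.1.** *Consider at most $e^{C\lambda}$ functions $f$ such that $|f|\le CH$ and $\mathbb E(\sum_{i\le t}|f(\mathbf X_i)|)^2\le\sigma^2t/n$ for $t\le r$. Whp, all of them satisfy*
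$$\Big|\sum_{i\le n}\{f(\mathbf X_i)-\mathbb Ef\}\Big|\le C(\sigma\sqrt\lambda+M\lambda),\qquad \|f\|_\square^2:=\sum_{q\le N}\Big(\sum_{i\in\mathcal B_q}|f(\mathbf X_i)|\Big)^2\le C(\sigma^2+M^2\lambda).$$
*The part of the first sum outside the big blocks is whp at most $C(\sigma\sqrt{\lambda l/r}+M\lambda)$ in absolute value.*

*Proof.* By (A.3) we may replace $f$ by $f^\flat$, whose block sums are bounded by $CM$. By the coupling lemma of Berbee (1979), the joint law of the big blocks is within total variation $N\beta(l+1)=o(1)$ of that of independent blocks. The same holds for the small blocks. The fewer than $2r$ remaining terms contribute at most $CM$.

The variances of the big-block sums total at most $\sigma^2$, and those of the small-block sums total at most $\sigma^2l/r$. The summands of $\|f^\flat\|_\square^2$ are bounded by $CM^2$, with total mean at most $\sigma^2$ and total variance at most $CM^2\sigma^2$. Bernstein's inequality and a union bound give the three claims. ∎

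Let $V_{(1)}\le\dots\le V_{(n)}$ be the ordered $V_i$.

**Lemma A.2.** *Let $(h,\phi)$ be $(k,1)$ or one of the pairs $(m,\phi_j)$. For a constant $C_0$, whp $V_{(h+1)}\in J_h:=\{s:|ns-h|\le C_0\sqrt{h\lambda}\}$. Moreover,*
$$\sum_{i\in\mathcal T_h}\phi(\mathbf X_i)=\sum_{i\le n}\phi(\mathbf X_i)\mathbb 1(V_i\le h/n)+n\int_{h/n}^{V_{(h+1)}}\mathbb E(\phi\mid V=s)\,\mathrm ds+o_{\mathbb P}(\sqrt{h/\lambda}).$$

*Proof.* For deterministic $s\le2h/n$, Lemma A.1 gives $|\#\{i:V_i\le s\}-ns|\le C\sqrt{h\lambda}$ whp, with $C$ not depending on $s$. Apply this at the endpoints of $J_h$, with $C_0=C+1$, to obtain the first claim.

Divide $J_h$ into $O(\lambda^{3/2})$ cells of length at most $\sqrt h/(n\lambda)$, with $h/n$ as a grid point. Apply Lemma A.1 to $h^{-1/2}\phi\,\mathbb 1(V\in J)$ and $h^{-1/2}|\phi|\,\mathbb 1(V\in J)$, for all intervals $J$ with grid endpoints. Here $\sigma^2=C\sqrt{\lambda/h}$, so all the centred sums are whp $O(\lambda^{3/4}h^{-1/4}+M\lambda)=o(\lambda^{-1/2})$.

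If $V_{(h+1)}$ lies in the cell $(s,s']$, then
$$\{i:V_i\le s\}\subset\mathcal T_h\subset\{i:V_i\le s'\}.$$
Also $n\mathbb E\{|\phi|\mathbb 1(s<V\le s')\}\le\sqrt{Kh}/\lambda$. Replacing $\mathcal T_h$ by $\{i:V_i\le s\}$, and $V_{(h+1)}$ by $s$ in the integral, therefore costs $o_{\mathbb P}(\sqrt{h/\lambda})$. The bound for the interval between $h/n$ and $s$ completes the proof. ∎

### A.3 Proof of Theorem 5.2(a)

*Step 1: the radial factor.* Write $\widehat u=V_{(k+1)}$ and
$$\delta=\log\frac{Q(\widehat u)}{Q(u)},\qquad\overline I=\frac1k\sum_iI_i-1,\qquad\overline E=\frac1k\sum_iE_i-\gamma_u.$$
By Lemma A.1 and (A.2), $\overline I$ and $\overline E$ are $O(\sqrt{\lambda/k})$ whp. Lemma A.2 gives $\widehat u/u-1=-\overline I+o_{\mathbb P}((k\lambda)^{-1/2})$. Condition 2.2(a) and (A.1) then yield
$$\delta=\gamma\overline I+o_{\mathbb P}((k\lambda)^{-1/2}).$$

Next,
$$\widehat\gamma-\frac1k\sum_iE_i=-\frac1k\int_{\log Q(u)}^{\log Q(\widehat u)}\#\{i:R_i>e^x\}\,\mathrm dx.$$
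The count lies between $k$ and $\sum_iI_i$, so the right side is within $|\delta\overline I|$ of $-\delta$. Hence
$$\widehat\gamma-\gamma_u=\overline E-\gamma\overline I+o_{\mathbb P}((k\lambda)^{-1/2}).$$
Finally, $\log(\widehat\Theta/\Theta^\circ)=\delta+L(\widehat\gamma-\gamma_u)-\log\{(1-\widehat\gamma)/(1-\gamma_u)\}$ and $\gamma_u=\gamma+O(\epsilon)$. A Taylor expansion gives
$$\log(\widehat\Theta/\Theta^\circ)=\Lambda(\overline E-\gamma\overline I)+\gamma\overline I+o_{\mathbb P}(\Lambda(k\lambda)^{-1/2}).$$

*Step 2: the angular factor.* Let $x_j=\widehat w_j/w_j(u')-1=\varsigma_jm^{-1/2}\sum_{i\in\mathcal T_m}\phi_{i,j}$. By Condition 2.2(b), the integral term in Lemma A.2 is whp $O(\epsilon\sqrt{m\lambda})=o(\sqrt{m/\lambda})$. Thus
$$x_j=\frac1m\sum_i\zeta_{i,j}I_i'+o_{\mathbb P}(\varsigma_j\lambda^{-1/2}). \tag{A.4}$$
Lemma A.1 gives $|x_j|\le C\varsigma_j\sqrt\lambda$ whp. By (A.1), $\log(1+x_j)=x_j+o_{\mathbb P}(\varsigma_j\lambda^{-1/2})$. Together with Step 1,
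$$T_j=\sum_{i\le n}(\xi_{i,j}-\mathbb E\xi_{i,j})+o_{\mathbb P}(\varsigma_j\lambda^{-1/2}).$$

*Step 3: Gaussian approximation.* We have $|\xi_{i,j}|/\varsigma_j\le CH_j(\mathbf X_i)$. By Lemma A.1, (A.1) and (A.3), truncating and keeping only the big blocks changes the centred sum, divided by $\varsigma_j$, by $o_{\mathbb P}(\lambda^{-1/2})$. The big blocks may be taken independent at a total variation cost $o(1)$.

The normalised block sums are bounded by $CM$. By (A.2) and (A.3), their total covariances are within $o(M)=o(\lambda^{-2})$ of $\Sigma_{jj'}/(\varsigma_j\varsigma_{j'})$. The diagonal entries lie between positive constants, by (A.2) and Condition 5.1(iv). Now (G1), (G3) and (G2) prove (3.3).

If $d$ is bounded and only $M\to0$ is assumed, pass to subsequences along which $d$ is constant and the normalised covariance converges. Lindeberg's theorem then replaces (G1). The convergence is uniform over rectangles because the limit has continuous margins.

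*Step 4: the bootstrap.* Let $\mathbf Z^{**}$ be defined like $\mathbf Z^*$, with the same multipliers but with $\xi$ in place of $\widehat\xi$. Let $\widetilde\Sigma$ be its conditional covariance.

Products of two centred, truncated, normalised block sums are bounded by $CM^2$, and their variances total at most $CM^2$. Empirical centring costs $O_{\mathbb P}(\lambda/N)$ by Lemma A.1, and $1/N\le Cr/n\le CM^2$. Coupling and Bernstein's inequality therefore give
$$\max_{j,j'}\frac{|\widetilde\Sigma_{jj'}-\Sigma_{jj'}|}{\varsigma_j\varsigma_{j'}}=O_{\mathbb P}(M\sqrt\lambda)=o_{\mathbb P}(\lambda^{-2}). \tag{A.5}$$

We now compare $\widehat\xi$ with $\xi$. The following bounds hold whp.

- $|\widehat\gamma-\gamma|+|\delta|\le C(\epsilon+\sqrt{\lambda/k})=o(1/\lambda)$.
- The estimate of $E_i$ differs from $E_i$ by at most $|\delta|\mathbb 1(V_i\le2u)$.
- The estimate of $\zeta_{i,j}$ differs from $\zeta_{i,j}$ by at most $2|x_j|(1+|\zeta_{i,j}|)$.
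- The estimated indicators differ from $I_i$ and $I_i'$ only when $V_i\in J_k$ and $V_i\in J_m$, respectively.

Hence, by (A.1),
$$|\widehat\xi_{i,j}-\xi_{i,j}|/\varsigma_j\le o(1/\lambda)H_j(\mathbf X_i)+Cf_j(\mathbf X_i),\qquad f_j=\frac{\mathbb 1(V\in J_k)}{\sqrt k}+\frac{|\phi_j|\mathbb 1(V\in J_m)}{\sqrt m}.$$
Lemma A.1 gives, whp, $\|H_j\|_\square\le C$ and
$$\|f_j\|_\square^2\le C\big(\sqrt{\lambda/\min(k,m)}+M^2\lambda\big)=o(\lambda^{-2}).$$

Centring does not increase a sum of squares. So $(Z_j^*-Z_j^{**})/\varsigma_j$ is conditionally Gaussian with standard deviation $o_{\mathbb P}(1/\lambda)$, and its maximum modulus over $j$ is $o_{\mathbb P}(\lambda^{-1/2})$. With (A.5), this also gives $\widehat\sigma_j/\Sigma_{jj}^{1/2}=1+o_{\mathbb P}(1/\lambda)$. The normalised maxima are $O_{\mathbb P}(\sqrt\lambda)$, so studentising changes them by $o_{\mathbb P}(\lambda^{-1/2})$.

Let $F$ be the continuous distribution function of $\max_j|Z_j|/\Sigma_{jj}^{1/2}$. By (G2) and (G3), the conditional distribution function of $\max_j|Z_j^*|/\widehat\sigma_j$ is uniformly $F+o_{\mathbb P}(1)$. So for each small $\eta>0$, whp $\widehat c$ lies between the $(1-\alpha-\eta)$- and $(1-\alpha+\eta)$-quantiles of $F$.

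By (3.3), (G2) and the bias condition, the distribution function of $\max_j|T_j+\Delta_j|/\widehat\sigma_j$ is uniformly $F+o(1)$. Letting $\eta\to0$ proves (3.5). ∎

### A.4 Proofs of Theorem 3.2, Theorem 5.2(b) and Corollary 3.3

*Proof of Theorem 3.2.* Put $a=-\rho_R$. By (3.6),
$$\log Q(s)=\log C_R-\gamma\log s-\beta_Rs^a/a+o(s^a).$$
For admissible $k$ we have $u^a=O(k^{-1/2})$, so Condition 2.2(a) holds with $\epsilon\to0$. Also $L\sim\log k$, $\varsigma_j\sim L/\sqrt k$ and $\phi_*=O(1/L)$. Parts (b) and (c) therefore hold after enlarging $\epsilon$, and Theorem 3.1 gives $\sqrt k\,T_j/L\to\mathcal N(0,\gamma^2)$ in distribution. By (A.4) and Chebyshev's inequality, $x_j=o_{\mathbb P}(L/\sqrt k)$.

Integrating the expansion of $\log Q$ gives
$$\gamma_u-\gamma=\frac{\beta_Ru^a}{1+a}+o(u^a),\qquad\log\frac{\Theta^\circ}{\Theta}=L(\gamma_u-\gamma)+O(u^a).$$
So the first term of (3.1) produces the mean in (1.1). Consequently (1.1) is equivalent to
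$$w_j(k/n)-\theta_j/\Theta=o(k^{-1/2}\log k). \tag{A.6}$$

Assume (3.7). By Proposition 2.1, the left side of (A.6) is $o(u^a\log(1/u))$. Since $x\log(1/x)$ increases near zero and $u^a=O(k^{-1/2})$, (A.6) follows.

Conversely, assume (A.6) for all admissible sequences. Put $u_n=n^{-1/(2a+1)}$. If $k/(nu_n)\in[1/3,3]$, every subsequence of $k$ has a further subsequence that is part of an admissible sequence. Hence (A.6) holds uniformly over such $k$.

The ratio $\theta_j/\Theta$ does not depend on $k$. Also $|w_j(s)-w_j(t)|\le|s-t|/\max(s,t)$, because $0\le W_j\le1$, so rounding $ns$ to an integer is negligible. It follows that
$$\sup_{s,t\in[u_n/2,\,2u_n]}|w_j(s)-w_j(t)|=o(u_n^a\log(1/u_n)).$$
As $u_{n+1}/u_n\to1$, we get $w_j(s)-w_j(s/2)=o(s^a\log(1/s))$. Summing over $s,s/2,s/4,\dots$ proves (3.7). ∎

*Proof of Theorem 5.2(b).* Condition 5.1(ii) is checked as above. Part (iii) follows from (5.1), $ru\to0$ and $\phi_*=O(1/L)$.

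Let $g(x)=(\log(1/x)-1)\mathbb 1(x\le1)$. Then $\mathbb Eg(V/u)=0$, and $g(x)=\int\mathbb 1(x\le y)\,\pi(\mathrm dy)$ for the signed measure $\pi(\mathrm dy)=\mathrm dy/y-\delta_1(\mathrm dy)$ on $(0,1]$. We have
$$|\sqrt k\,\xi_{i,j}/L-\gamma k^{-1/2}g(V_i/u)|\le o(1)H_j(\mathbf X_i).$$
By (A.2), therefore,
$$k\Sigma_{jj}/L^2=\gamma^2(N/k)\operatorname{Var}\Big(\sum_{i\le r}g(V_i/u)\Big)+o(1).$$

By (5.1) and dominated convergence, $u^{-1}\mathbb E\{g(V_1/u)g(V_{1+t}/u)\}$ is bounded in modulus by $C(\eta_t+u)$ and tends to $\iint\chi_t\,\mathrm d\pi\,\mathrm d\pi$. Homogeneity of $\chi_t$ gives
$$\int_0^1\!\!\int_0^1\frac{\chi_t(x,y)}{xy}\,\mathrm dx\,\mathrm dy=\int_0^1\frac{\chi_t(x,1)+\chi_t(1,x)}x\,\mathrm dx,$$
so that limit equals $\chi_t(1,1)$. Summing over lags, $k\Sigma_{jj}/L^2\to\gamma^2(1+2\sum_t\chi_t(1,1))$. This verifies Condition 5.1(iv). Part (a) and the preceding bias calculation finish the proof. ∎

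*Proof of Corollary 3.3.* By the definition of $\xi_{i,j}$ we may write $Z_j=Z_0+Y_j/\sqrt k$, where $Z_0$ is centred Gaussian with variance asymptotic to $\gamma^2L^2/k$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\max_jY_j)\le\max_j\Gamma_{jj}=o(L^2)$. Thus $\max_jY_j$ and $-\min_jY_j$ both equal $\mu+o_{\mathbb P}(L)$, and
$$\frac{\sqrt k}{\gamma L}\max_j|Z_j+\Delta_j|=\frac{\sqrt k\,|Z_0|}{\gamma L}+\frac\mu{\gamma L}+o_{\mathbb P}(1).$$
The claim follows from (3.3) and the consistency of $\widehat\gamma$. ∎

### A.5 Proof of Theorem 4.1

Put $G_1=\int_0^1G$ and $G_2=\int_0^1G^2=2b^2/\{(b+1)(2b+1)\}$. Then
$$\int_0^1x^bG(x)\,\mathrm dx=G_1-G_2,\qquad nu_*\psi_W^2G_2=2v\log d. \tag{A.7}$$
Also $u_*\to0$, $nu_*\to\infty$ and $p/u_*\to0$.

*Upper bounds.* All remainders here are uniform over $\mathcal P_n$. The sum $\sum_{i\le k}\log(V_{(k+1)}/V_{(i)})$ has the law of a sum of $k$ independent standard exponentials. Whp, $\widehat\gamma$ differs from $\gamma/k$ times this sum by at most $2DV_{(k+1)}^a$. Furthermore, $V_{(k+1)}/u=1+O_{\mathbb P}(k^{-1/2})$, $u^a\asymp k^{-1/2}$ and $\Theta=C_Rp^{-\gamma}e^{O(p^a)}/(1-\gamma)$. Hence $\log(\widehat\Theta/\Theta)=O_{\mathbb P}(\psi_R)$.

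Given $V_1,\dots,V_n$, the angles are independent. The conditional mean of $A_j=\sum_ic_iW_{[i],j}/\overline w_j$ whp differs from one by at most
$$D\sum_ic_iV_{(i)}^b=\psi_W\{1-G_2/G_1+o_{\mathbb P}(1)\},$$
where we used $\max_{i\le nu_*}|V_{(i)}-i/n|=o_{\mathbb P}(u_*)$.

Next, $\sum_ic_i^2\sim G_2/(nu_*G_1^2)$ and $\max_ic_i=O(1/(nu_*))$. By Bernstein's inequality and (A.7), with conditional probability at least $1-2e^{-t}$, every $A_j$ is within
$$(1+o(1))\,\psi_W\frac{G_2}{G_1}\sqrt{1+\frac t{\log d}}+C\psi_W^2\Big(1+\frac t{\log d}\Big)$$
of its conditional mean. Proposition 2.1 gives $|\theta_j/(\Theta\overline w_j)-1|\le Dp^b=o(\psi_W)$. A large constant $t$ proves the upper bound in (a), and $t=\sqrt{\log d}$ proves the one in (b).

*Radial lower bound.* Take $W_j\equiv1/d$, $s_0=n^{-1/(2a+1)}$ and $\delta=aDs_0^a$. Consider
$$Q_0(s)=s^{-\gamma_1},\qquad Q_1(s)=s^{-\gamma_1}\max\{1,(s_0/s)^\delta\}.$$
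Both laws eventually belong to $\mathcal P_n$. For the second, take $\gamma=\gamma_1+\delta$ and $C_R=s_0^\delta$, and use $\delta\log^+(s/s_0)\le Ds^a$.

The laws differ only on an event of probability $s_0$, on which the log-excess is exponential with mean $\gamma_1$ or $\gamma_1+\delta$. The Kullback–Leibler divergence between the samples is thus $O(ns_0\delta^2)=O(1)$. Every test therefore has maximal error probability bounded away from zero (Tsybakov, 2009, Theorem 2.2). The two values of $\log\theta_1$ differ by at least $\delta\log(s_0/p)\asymp\psi_R$, which gives the lower bound of order $\psi_R$.

*Angular lower bound.* Fix $\eta\in(0,1/2)$, and put
$$v'=(1-\eta)v,\qquad h(s)=(1-\eta)\psi_WG(s/u_*),\qquad R=V^{-\gamma_1}.$$
Given $V$ and signs $\omega_1,\dots,\omega_{d-1}\in\{-1,1\}$, let $Y_1,\dots,Y_{d-1}$ be independent Bernoulli variables with means $(1+\omega_jh(V))/(1+v')$. Set $W_j=Y_j/(4d)$ for $j<d$, $W_d=1-\sum_{j<d}W_j$, and $\overline w_j=w_j(0+)$.

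We check that these laws belong to $\mathcal P_n$ for large $n$. The mean constraint follows from $|h(s)-h(0)|\le(1-\eta)Ds^b$ and $h(0)\to0$. For $j<d$, the ratio $W_j/\overline w_j$ has conditional variance $v'(1+o(1))$ and is at most $(1+v')(1+o(1))\le3v$. The last coordinate lies in $[3/4,1]$, and its conditional mean is within $Ds^b/4$ of $\overline w_d$.

For $j<d$,
$$\theta_j=\frac{\Theta(1+\omega_j\overline h)}{4d(1+v')},\qquad\overline h=\frac{\mathbb E(Rh(V)\mid V\le p)}\Theta\ge h(p)\sim(1-\eta)\psi_W.$$
The two possible values of $\log\theta_j$ are at least $2\overline h$ apart. An estimate with loss below $\overline h$ therefore identifies every sign.

Give the signs the uniform prior and condition on $V_1,\dots,V_n$. The $d-1$ testing problems are then independent, with a common Bayes error $\mathcal R$. So all signs are identified with probability at most $(1-\mathcal R)^{d-1}$.

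Let $\mathbb E_0$ refer to Bernoulli means $1/(1+v')$. The likelihood ratios of the two hypotheses on $\omega_j$ with respect to this law are $\prod_i(1\pm y_i)$, where
$$y_i=h(V_i)\{(1+v')Y_{i,j}-1\}/v'.$$
Under $\mathbb E_0$ the $y_i$ are independent and centred, with $|y_i|\le2\psi_W\to0$. By Chebyshev's inequality and (A.7),
$$S:=\sum_i\mathbb E_0y_i^2=\frac1{v'}\sum_ih(V_i)^2=(1+o_{\mathbb P}(1))\,2(1-\eta)\log d.$$
The logarithm of the smaller likelihood ratio is at least $-|\sum_iy_i|-(1/2+o(1))\sum_iy_i^2$. Jensen's inequality now gives, whp and for some $c_\eta>0$,
$$2\mathcal R=\mathbb E_0\min_\pm\prod_i(1\pm y_i)\ge\exp\{-\sqrt S-(1/2+o(1))S\}\ge c_\eta d^{-1+\eta/2}.$$

For every estimator, the prior average of $\mathbb P(\mathcal L\ge\overline h)$ is thus at least $1-\exp(-c_\eta d^{\eta/2}/4)-o(1)$. This is bounded away from zero for all $d\ge2$, which together with the radial bound completes (a). It tends to one when $d\to\infty$. Since $\eta$ is arbitrary, this completes (b). ∎

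## References

Acharya, V. V., L. H. Pedersen, T. Philippon and M. Richardson (2017). Measuring systemic risk. *Rev. Financ. Stud.* 30.

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum.

Bücher, A., Y. Choi, K. Effertz and S. Volgushev (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

Cai, J.-J., J. H. J. Einmahl, L. de Haan and C. Zhou (2015). Estimation of the marginal expected shortfall: the mean when a related variable is extreme. *J. R. Stat. Soc. B* 77.

Chen, L. and C. Zhou (2026). High-dimensional inference for extreme value indices. arXiv:2407.20491.

Chernozhukov, V., D. Chetverikov and K. Kato (2019). Inference on causal and structural parameters using many moment inequalities. *Rev. Econ. Stud.* 86.

Chernozhukov, V., D. Chetverikov, K. Kato and Y. Koike (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50.

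Chernozhukov, V., D. Chetverikov, K. Kato and Y. Koike (2023). High-dimensional data bootstrap. *Annu. Rev. Stat. Appl.* 10. arXiv:2205.09691.

Davis, R. and S. Resnick (1984). Tail estimates motivated by extreme value theory. *Ann. Statist.* 12.

Davison, A. C., S. A. Padoan and G. Stupfler (2023). Tail risk inference via expectiles in heavy-tailed time series. *J. Bus. Econ. Statist.* 41.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99.

Drees, H. (2003). Extreme quantile estimation for dependent data, with applications to finance. *Bernoulli* 9.

Hall, P. and A. H. Welsh (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12.

Hoga, Y. (2023). The estimation risk in extreme systemic risk forecasts. arXiv:2304.10349.

Joe, H. and H. Li (2011). Tail risk of multivariate regular variation. *Methodol. Comput. Appl. Probab.* 13.

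Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38.

Mohammed, N. and E. Furman (2026). A tale of two allocations: risk capital contributions versus risk contributions in the tail. arXiv:2609.36177.

Novak, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. *Bernoulli* 20.

Padoan, S. A., S. Rizzelli and M. Schiavone (2023). Marginal expected shortfall inference under multivariate regular variation. arXiv:2304.07578, version of April 2023.

Sacks, J. and D. Ylvisaker (1978). Linear estimation for approximately linear models. *Ann. Statist.* 6.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
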